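# Limits of the Linear Sketch Characterization in Bounded and Strict Turnstile Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Hu, Li and Woodruff [CCC 2016] extended the reduction from turnstile algorithms to linear sketches to two restricted models. It applies to streams that stay in $\{-m,\dots,m\}^n$ if the algorithm uses at most $c(\log m)/n$ bits, and to non-negative streams if the space depends on $n$ alone. We construct promise problems showing that neither hypothesis can be dropped.

1. *Larger Boxes.* For every constant $p$, every $M$, and every $R$ up to a small power of $n$, there is a problem on $\{0,M\}^n$ that a randomized 1-pass algorithm solves with $\mathrm{poly}(R,\log n)\cdot\log(2M)$ bits, on streams of any length that stay in $[-RM,RM]^n$. Linear sketches need $n/\mathrm{poly}(R,\log n)$ bits, even with $p$ adaptive passes. The earlier separation of Kallaugher and Price requires a box of radius $2M-1$, and gives a lower bound of about $n^{1/3}$ against one pass.
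2. *The Strict Turnstile Model.* There is a problem on $\{0,1\}^n$ with a randomized algorithm that is correct on *every* non-negative stream and holds $\mathrm{polylog}\,n$ bits whenever the current vector has average entry at most 1. Every 1-pass linear sketch needs $n/\mathrm{polylog}\,n$ bits.
3. *The Space Threshold.* For final vectors in half the box, the reduction holds in every dimension for space up to $\frac13\log m$. For suitable $n$, it fails by a superpolynomial gap at space $\log m\cdot(\log\log m)^{O(1)}$.

**Keywords and phrases** communication complexity, data streams, linear sketches, strict turnstile model

## 1 Introduction

A turnstile stream builds a vector $x\in\mathbb Z^n$ from $\vec 0$ by adding and subtracting standard unit vectors. A streaming algorithm reads the updates with little memory and then answers a question about $x$. The standard approach is to store a linear sketch $A\cdot x \bmod q$, whose value ignores the route by which the stream reached $x$. We ask when a restriction on that route allows an algorithm to do much better.

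### 1.1 Linear Sketches and Restricted Streams

Li, Nguyen and Woodruff [12], building on Ganguly [5], proved that an algorithm that is correct on all streams can be replaced by a linear sketch of essentially the same size. Lower bounds for simultaneous communication therefore apply to such algorithms. The proof uses streams with enormous intermediate entries of both signs.

Ai, Hu, Li and Woodruff [1] gave versions of this reduction for bounded streams, for non-negative streams, and for several passes. We call these the AHLW reductions.

Later work reduced the stream length. Hosseini, Lovett and Yaroslavtsev [6] did so for modular updates. Jiang, Liu and Yu [8] obtain sketches from algorithms that handle all streams of a sufficiently large polynomial length, also in the strict model. Such streams may still have entries polynomially larger than those of the final vector.

In the other direction, Kallaugher and Price [10] gave exponential separations for binary streams, for streams in a tight box, and for short streams. Smaller separations are known under restrictions on deletions [7, 2].

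### 1.2 The Hypotheses of the AHLW Reductions

Let $\Gamma_m$ be the set of streams whose vector stays in $[-m,m]^n$.

**Very Small Space.** Theorem 3.4 of [1] converts an algorithm for $\Gamma_m$ into a sketch for $\Gamma_{m/2}$, if the algorithm uses at most $c(\log m)/n$ bits. The tightness example there concerns one particular reduction, and leaves open whether the theorem needs any such condition.

The work closest to ours is [10, Theorem 9]. It gives a problem on $\{-M,\dots,M\}^n$ that takes $O(\log n\log M)$ bits on $\Gamma_{2M-1}$, while sketches need $\Omega((n/\log n)^{1/3})$ bits. Kallaugher and Price observe that the AHLW theorem, if true without its space condition, would make $2M-1$ the largest possible radius.

**Boundedly Many States.** Theorem 4.1 of [1] treats non-negative streams, assuming that the space does not grow with the entries. In the general turnstile model it suffices to bound the space at the end of streams with small final vector (see the formulation in [11]). It is natural to ask whether this also suffices in the strict model.

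### 1.3 Our Contributions

We show that both hypotheses are needed. Our examples are promise problems designed for the purpose, and our algorithms are randomized.

**Larger Boxes.** The radius $2M-1$ can be raised to $RM$, for any $R$ up to a small power of $n$ (Theorem 4.1). For constant $R$ and $M$, the gap is $\mathrm{polylog}\,n$ versus $n/\mathrm{polylog}\,n$. This is maximal up to logarithmic factors, although our algorithm uses more of these than that of [10]. The lower bound holds against any constant number of passes fixed in advance, so the multi-pass reduction of [1] does not extend to bounded streams either.

**The Strict Turnstile Model.** We give an algorithm that is correct on all non-negative streams, with no bound on their length or entries, and holds $\mathrm{poly}(R,\log n)$ bits whenever $\|x\|_1\le Rn$. At other times it may hold about $n\log\|x\|_1$ bits. One-pass sketches need $n/\mathrm{poly}(R,\log n)$ bits, even for binary vectors (Theorem 5.1).

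In particular, the strict turnstile reduction fails if the space may depend polynomially on the largest entry $m$. Space $n^\epsilon+m^{O(1/\epsilon)}$ can suffice while sketches for $m=1$ need $n^{1-\epsilon}$ bits (Corollary 5.3).

**The Space Threshold.** As a complement, we relax the condition $c(\log m)/n$ to $\frac13\log m$ (Theorem 6.1). Our example shows that no condition valid for all $n$ can exceed this by more than a power of $\log\log m$ (Corollary 6.2).

### 1.4 Techniques

We take from [10] the idea that the early part of a stream can tell the algorithm where to look in the later part. There, a coordinate is learned because one of its two possible final values would force the stream out of the box. In a larger box, the observed updates can be consistent with both values.

We instead group coordinates into cells holding Hadamard codewords, and track the coordinatewise minimum of a cell over time windows. The minima of nested windows form a chain. Consequently only $O(R^3)$ codewords correlate with any of them, however long the stream is. The main step shows that every bounded stream splits into $p+1$ periods, in each of which many cells place their final codeword on such a list permanently. This lets one pass follow $p$ pointers.

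The problem combines pointer chasing [14] with polynomial secret sharing [15, 4]. It plays the role that the problem of [9] plays in [10]. False candidates are removed by one random evaluation, as in [16]. The lower bound borrows the splitting used by Duc, Dziembowski and Faust [3] to reduce noisy leakage to probing.

## 2 Preliminaries

Logarithms are to base 2. Minima and inequalities of vectors are coordinatewise.

**Streams.** A stream is a sequence of updates $\pm e_i$. Its length is denoted by $T$, and $x(t)$ is the sum of its first $t$ updates. It is *strict* if $x(t)\ge\vec0$ for all $t$, and *zero-frequency* if $x(T)=\vec 0$. Concatenation is written $\circ$.

**Algorithms.** As in [1], a randomized algorithm draws its random bits in advance, independently of the stream, and then acts as a deterministic automaton. Space is the size of the configuration kept between updates. Our upper bounds include the random bits.

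**Linear Sketches.** A linear sketch is a homomorphism $\varphi$ from $\mathbb Z^n$ to an abelian group, such as $x\mapsto Ax\bmod q$. For a problem on $\{0,M\}^n$, its size is $\log|\varphi(\{0,M\}^n)|$. A *$p$-pass sketch of size $S$* evaluates $p$ sketches of size at most $S$, each chosen using the earlier values, and answers from all $p$ values. Its randomness and computation are free.

**Simultaneous Protocols.** The coordinates of $x$ are divided among players who share random bits. In each of $p$ rounds, all players simultaneously broadcast a message depending on their own coordinates and on the earlier rounds. A referee answers from the transcript. The cost is at most $C$ if, for each value of the random bits, there are at most $2^C$ transcripts.

With $Q$ players, a $p$-pass sketch of size $S$ gives a protocol of cost $pQ\lceil S\rceil$. In each round, every player sketches its own part of $x$, padded with zeros.

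## 3 A Hard Problem for Multi-Pass Linear Sketches

### 3.1 The Problem

**Parameters.** Fix a constant integer $p\ge1$. Implicit constants may depend on $p$. Put

$$J=3p+4,\quad \delta=\frac1{2J},\quad \beta=\Big(\frac\delta2\Big)^{p+1},\quad \eta=\frac{\beta}{8(p+1)},\quad \xi=\frac{\eta}{100(p+1)}.$$

Given integers $n\ge2$ and $R,M\ge1$, put

$$B=256R,\quad L=2^{11}(B/\delta)^3,\quad K=4L/\delta,\quad \nu=\lceil\log n\rceil,\quad h=4^p\nu,\quad \ell=h\nu.$$

Let $Q$ be the least power of two with $Q\ge K^2(h+\ell)/\eta$, and let $d=2Q^{p+1}$. Both are at most $(2R\log n)^{O(1)}$. We assume throughout that

$$n\ \ge\ W:=(2R\log n)^{\kappa}$$

for a sufficiently large constant $\kappa=\kappa(p)$. Let $N$ be the largest power of two with $QNd\le n$, and let $C=\lfloor \xi^2N/Q^6\rfloor$. Then $n<2QNd$, and the choice of $\kappa$ ensures

$$N\ge Q,\qquad C\ge 2h\log Q,\qquad \frac{C}{pQ}\ge \frac nW+1. \tag{1}$$

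**Cells and Labels.** We arrange $QNd$ of the coordinates into *cells* of $d$ coordinates, and ignore the rest. Cell $(j,u)$ lies in *row* $j\in\mathbb F_Q$ and *column* $u\in\mathbb F_N$.

A *label* is a tuple $\omega\in\mathbb F_Q^{p+1}$, which we also view as a bit string. Index the coordinates of a cell by pairs $(z,e)$, where $z$ is a bit string of the same length and $e$ is a bit. Define

$$\chi_\omega(z,e)=(-1)^{\langle\omega,z\rangle+e},\qquad \mathrm{Enc}(\omega)=\frac{\vec 1+\chi_\omega}2,\qquad \mathrm{cor}(y,\omega)=\frac2d\langle y,\chi_\omega\rangle .$$

The vectors $\chi_\omega$ are orthogonal to each other and to $\vec1$. Hence

$$\mathrm{cor}(\mathrm{Enc}(\omega),\omega)=1,\qquad |\mathrm{cor}(y,\omega)|\le\frac2d\|y\|_1,\qquad \sum_\omega \mathrm{cor}(y,\omega)^2\le4\|y\|_\infty^2. \tag{2}$$

**Pointers and Secrets.** A *pointer* is a polynomial $P$ over $\mathbb F_N$ of degree less than $h$. We evaluate it at rows through a fixed injection $\mathbb F_Q\to\mathbb F_N$. The values of a uniform pointer at any $h$ rows are independent and uniform. A pointer partitions the cells into $N$ *$P$-groups*: group $g\in\mathbb F_N$ consists of the cells $(j,g+P(j))$, one in each row.

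The *secret* of a polynomial $f\in\mathbb F_Q[y]$ of degree less than $h+\ell$ is its quotient on division by $y^h$. If $f$ is uniform subject to a given secret, its values at any $h$ rows are independent and uniform. Since $N^h\le Q^\ell$, we can fix an injective encoding of pointers as secrets.

**Instances.** A *witness* for a bit $b$ consists of pointers $P_1=0,P_2,\dots,P_{p+1}$ and polynomials $f_{r,g}$ of degree less than $h+\ell$, for $r\in[p+1]$ and $g\in\mathbb F_N$. The secret of $f_{r,g}$ must encode $P_{r+1}$ if $r\le p$, and must equal $b$ if $r=p+1$.

The *intended label* of cell $(j,u)$ has $r$-th symbol $f_{r,\,u-P_r(j)}(j)$. A cell of $x$ is *clean* if it equals $M\cdot\mathrm{Enc}(\omega)$ for its intended label $\omega$.

A vector $x\in\{0,M\}^n$ is a *$b$-instance* if, for some witness for $b$, at least a $1-\eta$ fraction of its cells are clean. The problem $\mathsf{Chain}=\mathsf{Chain}_{n,R,M,p}$ is to output $b$ on every $b$-instance. The analysis in Section 4 applies to any witness, and thus also shows that no vector is both a 0-instance and a 1-instance.

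### 3.2 The Lower Bound

▶ **Theorem 3.1** (Sketching lower bound). *With one player per row, no $p$-round simultaneous protocol of cost at most $C$ solves $\mathsf{Chain}$ with probability $2/3$. Consequently, every $p$-pass sketch with this success probability has size at least $n/W$.*

The second assertion follows from the first and (1). We now set up the proof of the first.

Choose $b$ and $P_2,\dots,P_{p+1}$ uniformly and independently. Choose the $f_{r,g}$ independently and uniformly with the required secrets. Let $H$ be the table of intended labels, and let $H_j$ be its row $j$.

Obtain $\tilde H$ by replacing each symbol of $H$, independently with probability $\xi$, by a uniform symbol. The input $x$ encodes $\tilde H$. The expected fraction of unclean cells is at most $\eta/100$, so $x$ is a $b$-instance with probability at least $0.99$.

For a non-empty set $\mathcal R$ of possible rows, let $q(\mathcal R,H_j)$ be the probability that the noise takes $H_j$ into $\mathcal R$. For a level $i\in[p+1]$ and a column $u$, define the *sensitivity*

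$$\epsilon_i(\mathcal R,H_j,u)=1-\frac{\min_{H_j'}q(\mathcal R,H_j')}{q(\mathcal R,H_j)}\in[0,1],$$

where $H'_j$ ranges over rows that agree with $H_j$ except possibly at the $i$-th symbol of column $u$.

▶ **Lemma 3.2.** *If $q(\mathcal R,H_j)\ge2^{-2C}$, then the average of $\epsilon_i(\mathcal R,H_j,u)$ over $u$ is at most $Q^{-2}$.*

**Proof.** Write $q=q(\mathcal R,H_j)$, and let $Y_u$ be the noisy $i$-th symbol in column $u$. The $Y_u$ are independent, and each takes every value with probability at least $\xi/Q$.

Let $\Delta_u$ be the total variation distance between the laws of $Y_u$ before and after conditioning on $\tilde H_j\in\mathcal R$. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give $\sum_u2\Delta_u^2\le\ln(1/q)\le2C$. So the average of $\Delta_u$ is at most $\sqrt{C/N}\le\xi/Q^3$.

By Bayes' rule, for every symbol $a$,

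$$\Pr[\tilde H_j\in\mathcal R\mid Y_u=a]\ \ge\ q\,(1-Q\Delta_u/\xi).$$

Each $q(\mathcal R,H'_j)$ is a convex combination of these conditional probabilities. Hence the sensitivity at $u$ is at most $Q\Delta_u/\xi$. ◀

Fix a deterministic protocol of cost at most $C$, and let $\Pi_r$ be the transcript of its first $r$ rounds.

The *strand* $(i,g)$ consists of the $i$-th symbols of the cells in $P_i$-group $g$, and $i$ is its *level*. The strands partition the symbols of $H$. For a set $\mathcal S$ of strands, let $D(\mathcal S)$ be the experiment above, except that the strands in $\mathcal S$ are filled with independent uniform symbols. Let $\mathcal S_r$ be the set of all strands of level greater than $r$.

Put $h_r=4^{p-r}\nu$. For a set $U$ of rows, put

$$\mathrm{View}_r(U)=\big(b,\ P_1,\dots,P_{p+1},\ \Pi_r,\ (H_j,\tilde H_j)_{j\in U}\big).$$

▶ **Lemma 3.3.** *Let $0\le r\le p$, $\mathcal S\subseteq\mathcal S_r$ and $|U|\le h_r$. The laws of $\mathrm{View}_r(U)$ under $D(\mathcal S)$ and $D(\mathcal S_r)$ are at total variation distance at most $Q^{-h_r/2}$.*

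**Proof.** We use induction on $r$. For $r=0$ the laws coincide: given $b$ and the pointers, any $h$ rows of $H$ are uniform in both experiments.

Let $r\ge1$ and $(i,g)\in\mathcal S_r\setminus\mathcal S$. We show that adding this one strand to $\mathcal S$ changes the law by at most $3Q^{-h_r}$. This suffices, because there are at most $n$ strands and $Q^{h_r/2}\ge n^2\ge3n$.

*Splitting the law.* Condition on $b$, the pointers and all other strands. Let $a_j$ be the symbol of strand $(i,g)$ in row $j$.

For an $r$-round transcript $\pi$, let $\mathcal R_j(\pi)$ be the set of noisy rows on which player $j$ sends its messages in $\pi$, when shown the earlier rounds of $\pi$. Then $\Pi_r=\pi$ exactly when $\tilde H_j\in\mathcal R_j(\pi)$ for all $j$. Write

$$q(\mathcal R_j(\pi),H_j)=q_j^0(\pi)+q_j^1(\pi,a_j),$$

where $q_j^0(\pi)$ is the minimum of the left side over $a_j$. Given all the $a_j$, the probability of a view $v$ with transcript $\pi$ is

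$$F\big(v,(a_j)_{j\in U}\big)\sum_{I\subseteq\mathbb F_Q\setminus U}\ \prod_{j\in I}q_j^1(\pi,a_j)\prod_{j\notin U\cup I}q_j^0(\pi),$$

where $F\ge0$ accounts for the rows in $U$.

A term with $|I|<h_r$ involves at most $2h_r\le h$ of the $a_j$. Its expectation is therefore the same whether or not the strand is uniform. All terms are non-negative, so the distance between the two laws is at most the total mass, under $D(\mathcal S)$, of the terms with $|I|\ge h_r$.

Write $\epsilon^j(u)=\epsilon_i(\mathcal R_j(\Pi_r),H_j,u)$, so that $q_j^1/(q_j^0+q_j^1)=\epsilon^j(g+P_i(j))$. The mass in question is the probability of selecting at least $h_r$ rows when each $j\notin U$ is selected independently with this probability. After removing the conditioning, a union bound shows that it is at most

$$\sum_{|I|=h_r}\ \mathbb E_{D(\mathcal S)}\prod_{j\in I}\epsilon^j(g+P_i(j)). \tag{3}$$

*Bounding one summand.* The set $\mathcal R_j(\Pi_r)$ is determined by $\Pi_{r-1}$ and $\tilde H_j$. So the product in (3) is a $[0,1]$-valued function of $\mathrm{View}_{r-1}(I)$. By induction, passing from $D(\mathcal S)$ to $D(\mathcal S_{r-1})$ changes its expectation by at most $Q^{-h_{r-1}/2}=Q^{-2h_r}$.

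Since $i>r$, under $D(\mathcal S_{r-1})$ the pointer $P_i$ is uniform and independent of $(H,\tilde H)$. Averaging over $P_i$ thus turns the product into $\prod_{j\in I}\mathbb E_u\,\epsilon^j(u)$.

Given $H$, the transcripts of probability below $2^{-2C}$ have total probability at most $2^{-C}$, which is at most $Q^{-2h_r}$ by (1). For any other transcript, every factor $q(\mathcal R_j(\Pi_r),H_j)$ of its probability is at least $2^{-2C}$. Lemma 3.2 then bounds the product by $Q^{-2h_r}$.

Hence each summand in (3) is at most $3Q^{-2h_r}$. There are at most $Q^{h_r}$ summands. ◀

**Proof of Theorem 3.1.** Fixing the random bits of a correct protocol gives a deterministic one that outputs $b$ with probability at least $0.66$ under $D(\emptyset)$. Under $D(\mathcal S_p)$, the input is independent of $b$. Lemma 3.3 with $r=p$ and $U=\emptyset$ bounds the success probability by $\frac12+Q^{-\nu/2}<0.66$, a contradiction. ◀

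## 4 A Separation for Larger Boxes

▶ **Theorem 4.1** (Separation in a box). *For every $p\ge1$ there is $\kappa$ such that the following holds for all integers $n\ge2$ and $R,M\ge1$ with $n\ge W=(2R\log n)^\kappa$. A 1-pass algorithm with $W\log(2M)$ bits solves $\mathsf{Chain}_{n,R,M,p}$ with probability at least $0.99$ on every stream in $\Gamma_{RM}$. Every $p$-pass sketch that solves it with probability $2/3$ has size at least $n/W$.*

The lower bound is Theorem 3.1. The upper bound follows from Lemmas 4.3 and 4.4 below.

### 4.1 Monitoring a Cell

Fix a cell, and let $X(t)\in\mathbb R^d$ be its contents at time $t$, divided by $M$. Define

$$Z(s,t)=\min_{s\le\tau\le t}X(\tau),\qquad \psi(z)=\min(z,B\cdot\vec1).$$

A label $\omega$ is *visible in $[t,t']$* if, for some $s\in[t,t']$, one of the vectors

$$y=\psi\big(Z(s,t')-Z(t,t')\big),\qquad y=\psi\big(Z(t,s)-Z(t,t')\big) \tag{4}$$

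has $|\mathrm{cor}(y,\omega)|\ge\delta$. These vectors depend only on the updates between times $t$ and $t'$.

▶ **Lemma 4.2** (Monitors). *There is a deterministic procedure that can be started at any time $t$, reads only subsequent updates, and at each time $t'\ge t$ provides a list of at most $L$ labels containing every label visible in $[t,t']$. If the entries of the stream stay in $[-RMn,RMn]$, it uses $O(Bd^2\log B+d\log(2RMn))$ bits.*

**Proof.** The procedure keeps $X(t')-X(t)$ exactly. Let $Y(t')$ be this vector rounded down to multiples of $\delta/4$, and let $Z'$ denote the window minima of $Y$. The procedure also stores $\mu=Z'(t,t')$ and the sets

$$\mathcal I=\{\psi(Z'(s,t')-\mu):s\in[t,t']\},\qquad \mathcal D=\{\psi(Z'(t,s)-\mu):s\in[t,t']\}.$$

Each set is a chain in the coordinatewise order, with entries that are multiples of $\delta/4$ in $[0,B]$. So each has at most $4Bd/\delta+1$ elements, which gives the space bound.

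Let $y=Y(t'+1)$ and $\mu'=\min(\mu,y)$. Since $\psi(\psi(z)+w)=\psi(z+w)$ for $w\ge\vec0$, the sets can be updated by

$$\begin{aligned}
\mathcal I&\leftarrow\{\min(\psi(z+\mu-\mu'),\,y-\mu'):z\in\mathcal I\}\cup\{\psi(y-\mu')\},\\
\mathcal D&\leftarrow\{\psi(z+\mu-\mu'):z\in\mathcal D\}\cup\{\vec0\}.
\end{aligned}$$

The list consists of the labels with $|\mathrm{cor}(z,\omega)|\ge\delta/2$ for some $z\in\mathcal I\cup\mathcal D$. Rounding changes each entry of a vector in (4) by at most $\delta/4$. By (2), every visible label is listed.

To bound the list size, divide each chain into at most $9B/\delta$ classes, within which $\|z\|_1/d$ varies by at most $\delta/8$. Two members $z,z'$ of a class are comparable, so $\|z-z'\|_1\le\delta d/8$. Their correlations with any label then differ by at most $\delta/4$.

Pick a representative from each class. Every listed label has absolute correlation at least $\delta/4$ with some representative. By (2), each representative accounts for at most $64B^2/\delta^2$ labels. The total is at most $2\cdot9\cdot64\,(B/\delta)^3\le L$. ◀

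### 4.2 Following the Pointers in One Pass

Fix a stream ending at a $b$-instance, together with a witness. Given times $0=t_0\le t_1\le\dots\le t_{p+1}\le T$ and $t\le t_{r-1}$, call a cell *$(r,t)$-good* if it is clean and its intended label is visible in $[t,t']$ for **every** $t'\in[t_r,T]$.

The times form a *schedule* if, for every $r\in[p+1]$ and every $t\le t_{r-1}$, at least $\delta QN$ cells are $(r,t)$-good. Schedules are used only in the analysis.

▶ **Lemma 4.3.** *A 1-pass algorithm with $W\log(2M)$ bits outputs $b$ with probability at least $0.99$ on every stream in $\Gamma_{RMn}$ that ends at a $b$-instance and has a schedule.*

**Proof.** We describe one trial. It picks independent uniform cells $w_1,\dots,w_{p+1}$ and tracks them exactly from time 0.

It also maintains a tree. A node at level $r$ carries a pointer $P$. From its creation onward, it runs a monitor on each of the $Q$ cells in the $P$-group containing $w_r$. The root has level 1 and pointer 0, and is created at time 0.

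A *candidate* of a level-$r$ node is a polynomial $f$ of degree less than $h+\ell$ such that, for at least $\delta Q/2$ rows $j$, the value $f(j)$ is the $r$-th symbol of a label listed by the monitor in row $j$.

After each update, we adjust the tree from the top down. A node at level $r\le p$ has one child for each pointer encoded by the secret of a current candidate. Existing children that still qualify are kept, missing ones are created, and the others are deleted with their subtrees.

At the end, we walk down from the root. At level $r$, decode the label of $w_r$, and let $j_r$ be its row. Find the unique candidate $f$ for which $f(j_r)$ equals the $r$-th symbol of that label. If $r\le p$, move to the child named by the secret of $f$. If $r=p+1$, output the secret, provided it is a bit. The trial abstains if any step is impossible.

*Space.* A node always has fewer than $K$ candidates. Indeed, its lists provide at most $QL$ pairs (row, symbol). Distinct polynomials share fewer than $h+\ell$ pairs, so $K$ candidates would cover at least

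$$K\delta Q/2-K^2(h+\ell)/2\ \ge\ 2QL-Q/2\ >\ QL$$

of them. The tree thus has $O(K^p)$ nodes. By Lemma 4.2, a trial uses $(2R\log n)^{O(1)}\log(2M)$ bits. Candidates can be enumerated by exhaustive search within the same space.

*The true candidates survive.* Let $G_r$ be the $P_r$-group containing $w_r$. The variables $G_1,j_1,\dots,G_{p+1},j_{p+1}$ are independent and uniform.

Let $v_r$ be the node of the final tree reached along $P_1,\dots,P_r$, if there is one, and let $c_r$ be its creation time. By induction on $r$, the existence of $v_r$ and the value of $c_r$ depend only on $G_1,\dots,G_{r-1}$. The candidates of $v_r$ at all times depend only on $G_1,\dots,G_r$.

Let $E_r$ be the event that $v_r$ exists, $c_r\le t_{r-1}$, and $G_r$ contains at least $\delta Q/2$ cells that are $(r,c_r)$-good. On $E_r$, the polynomial $f_{r,G_r}$ is a candidate of $v_r$ throughout $[t_r,T]$. For $r\le p$, it follows that $v_{r+1}$ exists and $c_{r+1}\le t_r$.

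Now fix $G_1,\dots,G_{r-1}$ for which $E_1,\dots,E_{r-1}$ hold. Then $c_r\le t_{r-1}$ is fixed, and at least a $\delta$ fraction of the cells are $(r,c_r)$-good. So at least a $\delta/2$ fraction of the choices of $G_r$ satisfy $E_r$. All the events $E_r$ therefore hold together with probability at least $\beta$.

*False candidates are rejected.* Call level $r$ *bad* if $w_r$ is unclean, or if $v_r$ exists and has a final candidate $f\ne f_{r,G_r}$ with $f(j_r)=f_{r,G_r}(j_r)$. Since $j_r$ is independent of $G_1,\dots,G_r$, this has probability at most $\eta+K(h+\ell)/Q\le2\eta$. Some level is bad with probability at most $\beta/4$.

If no level is bad, the walk either abstains or follows the nodes $v_r$ and outputs $b$. If in addition all $E_r$ hold, it does not abstain. A trial thus outputs $b$ with probability at least $3\beta/4$, and $1-b$ with probability at most $\beta/4$. Run $O(\beta^{-2})$ independent trials and return the more frequent bit. ◀

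### 4.3 Every Bounded Stream Has a Schedule

The correlation of a cell with its final codeword can rise and fall arbitrarily often. The next proof extracts from it a measure of progress that only increases.

▶ **Lemma 4.4.** *Every stream in $\Gamma_{RM}$ that ends at an instance has a schedule.*

**Proof.** The differences in (4) have entries at most $2R\le B$, so $\psi$ leaves them unchanged.

Fix a clean cell with intended label $\omega$, and put $a(s,t)=\mathrm{cor}(Z(s,t),\omega)$. Then $a(0,0)=0$ and $a(T,T)=1$. Set $\tau_0=0$, and for $i=1,\dots,J-1$ define

$$\tau_i=\max\{t\in[\tau_{i-1},T]:\ a(s,t)\le i/J\ \text{ for all } s\in[\tau_{i-1},t]\}.$$

The set contains $\tau_{i-1}$, because $a(\tau_{i-1},\tau_{i-1})\le(i-1)/J$ by induction. It does not contain $T$. We call $\tau_1\le\dots\le\tau_{J-1}$ the *marks* of the cell.

Update number $\tau_i+1$ must touch this cell, since otherwise $\tau_i+1$ would also belong to the set. Hence different cells never have a mark at the same time.

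We claim that, for $1\le i\le J-2$,

$$t\le\tau_i\ \text{ and }\ t'>\tau_{i+1}\quad\Longrightarrow\quad \omega\text{ is visible in }[t,t']. \tag{5}$$

Let $k\ge0$ be the least index with $t\le\tau_k$, so $k\le i$. Then $a(t,\tau_k)\le k/J$. For $k=0$ this holds because $t=0$, and for $k>0$ because $t\in[\tau_{k-1},\tau_k]$.

Since $t'>\tau_{k+1}$, there is $s\in[\tau_k,t']$ with $a(s,t')>(k+1)/J$. Therefore

$$\mathrm{cor}\big(Z(s,t')-Z(t,t'),\omega\big)-\mathrm{cor}\big(Z(t,\tau_k)-Z(t,t'),\omega\big)>\frac1J=2\delta.$$

Both $s$ and $\tau_k$ lie in $[t,t']$, so both vectors have the form (4). This proves (5).

Let $V\ge QN/2\ge J$ be the number of clean cells. Counted with multiplicity, they have $(J-1)V=3(p+1)V$ marks, all in $[0,T)$. Let $t_r$ be the least time such that $[0,t_r)$ contains at least $3rV$ marks.

No time carries more than $J-1$ marks, so $[t_{r-1},t_r)$ contains at least $3V-J\ge2V$ marks. Cells with at most one mark in this interval contribute at most $V$ of them. Hence at least $V/J\ge\delta QN$ cells have two consecutive marks in it. By (5), these cells are $(r,t)$-good for every $t\le t_{r-1}$. ◀

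## 5 A Separation in the Strict Turnstile Model

In this section $p=M=1$, and so $\delta=1/14$.

▶ **Theorem 5.1** (Separation on all strict streams). *There is a constant $\kappa$ such that the following holds for all integers $n\ge2$ and $R\ge1$ with $n\ge W=(2R\log n)^\kappa$. A 1-pass algorithm solves $\mathsf{Chain}_{n,R,1,1}$ with probability at least $0.99$ on every strict stream. When the current vector is $x$, its configuration has $O(W)$ bits if $\|x\|_1\le Rn$, and $O(n\log\|x\|_1)$ bits otherwise. Every 1-pass sketch that solves the problem with probability $2/3$ has size at least $n/W$.*

On a strict stream, one counter tracks $\|x\|_1$ exactly. We will use it to reduce to streams of bounded $\ell_1$-norm. Such streams can still make each cell very large at various times, so Lemma 4.4 does not apply. The truncation $\psi$ handles this case.

▶ **Lemma 5.2.** *Every strict stream that ends at an instance and has $\|x(t)\|_1\le Rn$ for all $t$ has a schedule.*

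**Proof.** For a clean cell with intended label $\omega$, define the single mark

$$\tau=\max\{t\le T:\ \mathrm{cor}(\psi(Z(s,t)),\omega)\le\tfrac12\ \text{ for all } s\in[0,t]\}.$$

The set contains 0 but not $T$. As in Lemma 4.4, different cells have different marks. Choose $t_1$ so that exactly $\lfloor V/2\rfloor$ of the $V\ge QN/2$ clean cells have $\tau<t_1$, and let $t_2=T$.

For $r=1$ we only need to consider $t=0$. Strictness gives $Z(0,t')=\vec0$. So $\omega$ is visible in $[0,t']$ whenever $t'>\tau$, and at least $\lfloor V/2\rfloor\ge\delta QN$ cells are $(1,0)$-good.

For $r=2$, fix $t\le t_1$. Call a cell *heavy* if more than $d/16$ of its entries exceed $B$ at time $t$. A heavy cell has mass more than $16Rd$, so there are fewer than $n/(16d)<QN/8$ of them. Thus at least $V/2-QN/8\ge QN/8\ge\delta QN$ clean cells have $\tau\ge t_1$ and are not heavy. We show that all of these are $(2,t)$-good.

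For such a cell, put $z=Z(t,\tau)$ and $\mu=Z(t,T)$. Then $\vec0\le\mu\le X(T)\le\vec1$ and $\mu\le z\le X(t)$. The vector

$$e=\mu-\psi(z)+\psi(z-\mu)$$

has entries in $[0,1]$ and vanishes wherever $z$ is at most $B$. Hence $|\mathrm{cor}(e,\omega)|\le1/8$ by (2). Also $\mathrm{cor}(\psi(z),\omega)\le1/2$ by the definition of $\tau$. Take correlations with $\omega$ in the identity

$$X(T)=\psi(X(T)-\mu)-\psi(z-\mu)+\psi(z)+e.$$

This gives

$$\mathrm{cor}(\psi(X(T)-\mu),\omega)-\mathrm{cor}(\psi(z-\mu),\omega)\ \ge\ \tfrac38\ >\ 2\delta.$$

Since $X(T)=Z(T,T)$, both vectors have the form (4) for the window $[t,T]$. So $\omega$ is visible in it. ◀

**Proof of Theorem 5.1.** The lower bound is Theorem 3.1. For the upper bound, keep the counter $\sum_ix_i=\|x\|_1$, and pass the updates to the algorithm $\mathcal A$ of Lemma 4.3 as long as the counter is at most $Rn$.

When an update would take the counter above $Rn$, suspend $\mathcal A$. Let $y$ be the vector it has received so far. Starting with that update, store the net change $\Delta=x-y$ explicitly. As $\|\Delta\|_1\le2\|x\|_1$, this takes $O(n\log\|x\|_1)$ bits.

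When the counter returns to $Rn$, feed $\Delta$ to $\mathcal A$, first decreasing the coordinates where $\Delta$ is negative and then increasing those where it is positive. Then erase $\Delta$. The vector seen by $\mathcal A$ falls from $y$ to $\min(y,y+\Delta)$ and rises to $y+\Delta$. Both endpoints are non-negative with norm $Rn$, so it stays non-negative with norm at most $Rn$.

An instance has norm at most $n$, so $\mathcal A$ is not suspended at the end. It has read a stream that has the same final vector, is independent of its random bits, and satisfies Lemma 5.2. Lemma 4.3 completes the proof. ◀

▶ **Corollary 5.3** (Polynomial dependence on the entries). *For every constant $\epsilon\in(0,1)$ and all large $n$, there is a promise problem on $\{0,1\}^n$ for which 1-pass sketches need $n^{1-\epsilon}$ bits, but which an algorithm solves on all strict streams while holding $O(n^\epsilon)+m^{O(1/\epsilon)}$ bits whenever $\|x\|_\infty\le m$.*

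**Proof.** Take $R=\lfloor n^{\epsilon/(2\kappa)}\rfloor$, so that $W\le n^\epsilon$. If $m\le R$, then $\|x\|_1\le Rn$. Otherwise $n\le m^{2\kappa/\epsilon}$, and the space is $O(n\log(nm))=m^{O(1/\epsilon)}$. ◀

## 6 The Space Threshold for Bounded Streams

We finally show that the space used in Theorem 4.1 is close to the least at which a separation can occur for final vectors in half the box.

The proof uses the terminal classes and random padding of [12, 1]. It replaces the bound on path lengths in [1] by a pigeonhole argument over box radii, similar to the folklore quadratic bound on counter values in one-counter automata.

▶ **Theorem 6.1** (A dimension-free condition). *Suppose that a 1-pass algorithm solves a problem with probability at least $1-\alpha$ on every stream in $\Gamma_m$, and that each of its deterministic instances reaches fewer than $s$ configurations on $\Gamma_m$. Then a randomized 1-pass sketch taking at most $s$ values solves the problem with probability at least $1-\alpha-2s^2/m$ on every $x$ with $\|x\|_\infty\le m/2$.*

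**Proof.** Fix a deterministic instance, and merge all configurations unreachable on $\Gamma_m$ into one absorbing state. There are now at most $s$ states. Write $u\oplus\sigma$ for the state reached from $u$ on stream $\sigma$.

Let $\mathcal Z_\rho$ be the set of zero-frequency streams in $\Gamma_\rho$. Write $u\to_\rho v$ if $v=u\oplus\sigma$ for some $\sigma\in\mathcal Z_\rho$. This is a preorder, and it grows with $\rho$. Call $\rho$ *stable* if $\to_\rho$ equals $\to_{\rho+1}$. At most $s^2$ values are unstable, so a uniform $\rho\in\{0,\dots,\lfloor m/2\rfloor\}$ is stable with probability at least $1-2s^2/m$.

*A group action.* Fix a stable $\rho$. A *terminal class* is a strongly connected component of $\to_\rho$ that cannot be left. Let $O$ be such a class and let $e$ be an update. We claim that only one terminal class is reachable under $\to_\rho$ from the states $u\oplus e$ with $u\in O$.

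Suppose $v=u\oplus(e\circ\sigma)$ and $v'=u'\oplus(e\circ\sigma')$ lie in terminal classes, where $u,u'\in O$ and $\sigma,\sigma'\in\mathcal Z_\rho$. Since $e\circ\sigma\circ(-e)\in\mathcal Z_{\rho+1}$, stability gives $v\oplus(-e)\in O$. Some $\gamma\in\mathcal Z_\rho$ leads from this state to $u'$. Then $(-e)\circ\gamma\circ e\circ\sigma'\in\mathcal Z_{\rho+1}$ leads from $v$ to $v'$. By stability again, they lie in the same class. Denote it by $O\oplus e$.

Inserting members of $\mathcal Z_\rho$ after the updates of a stream in $\mathcal Z_1$ gives a stream in $\mathcal Z_{\rho+1}$. Hence every stream in $\mathcal Z_1$ acts as the identity on terminal classes. Apply this to $e\circ(-e)$, and to $e_i\circ e_j\circ(-e_i)\circ(-e_j)$ for $i\ne j$. It follows that the updates define an action of $\mathbb Z^n$ on at most $s$ classes.

Thus $O\oplus x$ is determined by the image of $x$ in the quotient of $\mathbb Z^n$ by the stabilizer of $O$. This quotient map is a linear sketch with at most $s$ values.

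*The output.* For each $\rho$, choose a finite subset of $\mathcal Z_\rho$ that contains the empty stream and realizes $\to_\rho$ in every automaton with at most $s$ states. This is possible because there are finitely many transition functions, up to renaming states. A *pad* is a concatenation of $k$ independent uniform members of this subset. Reading a pad runs an aperiodic Markov chain whose closed classes are the terminal classes.

Take a shortest stream for $x$, and insert independent pads at its start and after every update. The result lies in $\Gamma_m$, and its law does not depend on the algorithm's random bits. So the algorithm is correct on it with probability at least $1-\alpha$.

For stable $\rho$, as $k\to\infty$ the law of the final state converges to the following one. Draw a class $O$ from the absorption distribution of the initial state, and then draw a state from the stationary distribution of $O\oplus x$.

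The sketch samples the instance, $\rho$ and $O$ in advance. At the end it computes $O\oplus x$, samples a state from its stationary distribution, and returns the output of that state. It answers arbitrarily if $\rho$ is unstable. Letting $k\to\infty$ gives the claimed success probability. ◀

For space at most $\frac13\log m$, the additional error is $O(m^{-1/3})$. As in [1], Newman's argument [13] reduces the number of random bits to $O(\log n+\log\log m)$, at an arbitrarily small constant cost in error.

▶ **Corollary 6.2** (Near-tightness of the condition). *For all large $m$ and $n=\lceil2^{(\log\log m)^2}\rceil$, there is a promise problem on $\{0,\lfloor m/2\rfloor\}^n$ that can be solved on $\Gamma_m$ with $\log m\cdot(\log\log m)^{O(1)}$ bits, but for which every 1-pass sketch has size $(\log m)^{\omega(1)}$.*

**Proof.** Apply Theorem 4.1 with $p=1$, $R=3$ and $M=\lfloor m/2\rfloor$. Then $\Gamma_m\subseteq\Gamma_{RM}$ and $W=(\log\log m)^{O(1)}$. ◀
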